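# Exact Multipliers Can Be Worse: Why Max-Weight Needs Its Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-weight (greedy primal-dual) update is a Frank-Wolfe dual subgradient method in which a scaled queue stands in for the Lagrange multiplier. We ask what is gained by using the exact multiplier instead, and find that accuracy is lost. With dual step $\alpha$ and primal step $\beta$, max-weight is known to have steady-state error $O(\alpha+\beta)$. We prove that with exact multipliers the worst-case error is $\Theta(\sqrt\alpha+\beta)$, whatever the ratio of the two steps. The best error after $K$ iterations with constant steps is therefore $\Theta(K^{-1/3})$, against $O(K^{-1/2})$ for max-weight. The lower bound holds in fixed dimension and applies to every sufficiently accurate approximation of the multiplier. With unsynchronised updates, exact multipliers can leave an error bounded away from zero as $\alpha=\beta\to0$, whereas a deliberately inexact multiplier restores $O(\alpha+\beta)$.

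## I. Introduction

This paper compares exact and approximate Lagrange multipliers in convex optimisation with discrete actions. Valls and Leith [1] observed that classical max-weight and the Frank-Wolfe dual subgradient method take the same descent step and differ only in the multiplier they use. The latter uses the exact multiplier $\lambda_k$, which accumulates the constraint violation of a running average of the actions. The former uses a scaled queue $\mu_k$, which accumulates the violation of the actions themselves.

The analysis in [1] counts $\mu_k-\lambda_k$ as an error. It gives both methods a steady-state accuracy of order $\beta+\alpha/\beta$, where $\alpha$ and $\beta$ are the dual and primal step sizes. It also leads to new schedulers whose queues follow $\lambda_k$ much more closely than the max-weight queue does. One would expect such schedulers to be at least as accurate as max-weight. We show that in the worst case they are polynomially less accurate.

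Our results are as follows.

1. **Exact multipliers converge without separation of time scales.** The error is $O(\sqrt\alpha+\beta)$ for smooth convex objectives and constraints (Theorem 1). This includes $\alpha=\beta$, where the bound $\beta+\alpha/\beta$ gives nothing.
2. **This order is sharp, and improving it requires an inexact multiplier.** Any multiplier within distance $\delta$ of the exact one can incur error of order $\beta+\min\{\sqrt\alpha,\alpha\beta/\delta^2\}$, on a quadratic programme in $\mathbb R^{14}$ with two linear constraints (Theorem 2).
3. **Unsynchronised updates widen the gap.** Exact multipliers then have worst-case error $\Theta(\beta+\min\{1,\alpha/\beta\})$ (Theorem 3). Changing only the multiplier gives $O(\alpha+\beta)$, with no separability assumption on the objective or constraint functions (Theorem 4).

### A. Related Work

Max-weight originates with Tassiulas and Ephremides [3], and the greedy primal-dual form considered here is due to Stolyar [4]. Wei and Neely [5] proved its $O(\alpha+\beta)$ accuracy and $O(K^{-1/2})$ rate for linear constraints. That side of our comparison is theirs. The closest results for the exact multiplier are those of Valls and Leith [1], [2, Theorem 3]. These give error $O(\epsilon)$ when $\beta=O(\epsilon)$ and $\alpha=O(\beta\epsilon)$. We know of no earlier matching lower bound for this method, nor of a rate for it when $\alpha$ is comparable to $\beta$.

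Other Frank-Wolfe methods for constrained or saddle-point problems use different iterations. Examples are augmented Lagrangians [6]–[8], constraint extrapolation [9], inner loops [10] and the single-loop schemes of [11]. Our lower bounds concern the iteration of [1], and do not limit what can be done with a linear optimisation oracle.

We borrow several ideas. It is classical that a penalty term, or a proportional term in the multiplier, damps primal-dual oscillations [12], [13]. Our upper bound compares the current action with an average of future actions, in the spirit of the non-causal multipliers of Zames and Falb [14]. Cycles on roots of unity were used by Goujaud, Taylor and Dieuleveut [15] for the heavy-ball method. We combine such a cycle with a Cantor-set encoding of the kind used by Whitney [16]. Theorem 3 rests on parametric resonance, which Baelde [17] studies for primal-dual learning with time-varying constraints. The extrapolation in Theorem 4 is a deterministic analogue of that in [18].

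### B. Notation

We mostly follow [1]. Subscripts index time and $x^{(j)}$ is element $j$ of a vector $x$. Unmarked norms are Euclidean, $\preceq$ is element-wise, and $\mathbf 1$ is the all-ones vector. Projection onto $\Lambda:=[0,\bar\lambda]^m$ is written $[\cdot]^{[0,\bar\lambda]}$ and called clipping. The map $U_u$ sets to zero the elements outside the index set $u$. The time average of $\{z_k\}$ is $z_K^\diamond:=K^{-1}\sum_{k=1}^K z_k$.

## II. Preliminaries

### A. Problem Class & Error

Let $D\subset\mathbb R^n$ be a compact set of actions and $C=\operatorname{conv}(D)$. Consider the problem
$$
\text{minimise } f(z)\quad\text{subject to}\quad z\in C,\ \ g(z)\preceq0,
$$
where $f,g^{(1)},\dots,g^{(m)}$ are convex and differentiable. Its optimal value is $f^\star$ and its Lagrangian is $L(z,\lambda)=f(z)+\lambda^Tg(z)$. We assume that the Slater condition holds and that some dual optimum satisfies $\lambda^\star\preceq(\bar\lambda-1)\mathbf 1$.

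Fix $B\ge10$. A problem is *admissible* if each of the following is at most $B$:

- $m$, $\bar\lambda$ and $\operatorname{diam}C$;
- the absolute values, gradient norms and gradient Lipschitz constants of $f$ and each $g^{(j)}$ on $C$.

All problems below are admissible. Unless stated otherwise, implied constants depend only on $B$, and so not on $n$ or $|D|$.

We measure accuracy by
$$
\operatorname{err}(z):=\max_{\nu\in\Lambda}L(z,\nu)-f^\star=f(z)-f^\star+\bar\lambda\,\|[g(z)]^+\|_1 .
$$
Since $L(z,\lambda^\star)\ge f^\star$ on $C$, we have $\|[g(z)]^+\|_1\le\operatorname{err}(z)$ and $|f(z)-f^\star|\le\bar\lambda\operatorname{err}(z)$. The *steady-state error* is $\limsup_K\operatorname{err}(z_K^\diamond)$. Worst cases are taken over admissible problems and initial conditions $z_1\in C$, $\lambda_1\in\Lambda$.

### B. Exact & Approximate Multipliers

Throughout, $0<\alpha\le1$ and $0<\beta\le1/16$. Given a multiplier $\mu_k$, an action is selected by one of the two descent rules of [1], Frank-Wolfe or direct search:
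$$
y_k\in\arg\min_{x\in D}\nabla_zL(z_k,\mu_k)^Tx,\tag{1}
$$
$$
y_k\in\arg\min_{x\in D}L((1-\beta)z_k+\beta x,\mu_k).\tag{2}
$$
The running average and the *exact multiplier* evolve as
$$
z_{k+1}=(1-\beta)z_k+\beta y_k,\tag{3}
$$
$$
\lambda_{k+1}=[\lambda_k+\alpha g(z_{k+1})]^{[0,\bar\lambda]}.\tag{4}
$$
Rule (1) with $\mu_k=\lambda_k$ is the Frank-Wolfe dual subgradient method. For $g(z)=Az-b$, max-weight uses rule (1) with
$$
\mu_{k+1}=[\mu_k+\alpha(Ay_k-b)]^{[0,\bar\lambda]},\tag{5}
$$
so that $\mu_k/\alpha$ is a queue occupancy. We cap both multipliers at $\bar\lambda$ so that the comparison is like for like. The capped form of the known bound for (5) is the case $N=1$ of Theorem 4.

If $\mu_1=\lambda_1$ and no clipping occurs, then (3)–(5) give
$$
\mu_k=\lambda_k+\frac{\alpha(1-\beta)}{\beta}A(z_k-z_1).\tag{6}
$$
The approximation error of max-weight therefore enters (1) as the gradient of a quadratic penalty. Replacing $\mu_k$ by $\lambda_k$ removes this penalty.

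### C. One-Step Descent

Put $G_j:=\operatorname{diam}(C)\max_C\|\nabla g^{(j)}\|$ and $G:=(\sum_jG_j^2)^{1/2}$. Let $M_0$ be $\frac12\operatorname{diam}(C)^2$ times the largest Lipschitz constant of $\nabla_zL(\cdot,\nu)$ on $C$, over $\nu\in\Lambda$.

**Lemma 1 (One-Step Descent).** *Suppose $\mu_k\in\Lambda$, $\|\mu_k-\lambda_k\|\le\delta$, and $y_k$ satisfies (1) or (2). Then, with $M=M_0+G\delta/\beta$,*
$$
L(z_{k+1},\lambda_k)\le L((1-\beta)z_k+\beta y,\lambda_k)+M\beta^2\quad\text{for all }y\in C.\tag{7}
$$

*Proof.* A linear function has the same minimum on $D$ and on $C$. Under (1), smoothness and then convexity give
$$
\begin{aligned}
L(z_{k+1},\mu_k)&\le L(z_k,\mu_k)+\beta\nabla_zL(z_k,\mu_k)^T(y-z_k)+M_0\beta^2\\
&\le L((1-\beta)z_k+\beta y,\mu_k)+M_0\beta^2.
\end{aligned}
$$
Under (2) the left-hand side is no larger. The values of $g$ at the two points compared differ by at most $\beta G$ in norm. Replacing $\mu_k$ by $\lambda_k$ thus costs at most $\beta G\delta$. ∎

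## III. Descent With Exact Multipliers

We first bound the error of any method satisfying (7). The multiplier is not required to move slowly relative to the running average.

**Theorem 1 (Accuracy).** *Let $y_k\in C$, and suppose that (3), (4) and (7) hold for all $k$ with some $M\ge0$. Then for every $K\ge1$,*
$$
\operatorname{err}(z_K^\diamond)\le2M\beta+4G\sqrt{M\alpha}+4G^2\alpha+O\Big(\frac1{\alpha K}+\frac1{\beta K}\Big).
$$
*The implied constant does not depend on $M$.*

*Proof.* Given in Appendix A. ∎

The usual analysis sets $y$ in (7) equal to an optimum. This leaves a term of order $\alpha/\beta$ caused by the motion of the multiplier. We control that term by using (7) a second time, with $y$ equal to an average of the actions that the method will select later.

### A. Some Special Cases

*1) Exact multipliers.* Here $M=M_0$, so the steady-state error is $O(\sqrt\alpha+\beta)$. It vanishes however $\alpha$ and $\beta$ tend to zero.

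*2) Closely tracking queues.* Suppose $\mu_k\in\Lambda$, $\|\mu_k-\lambda_k\|=O(\alpha)$ and $\alpha\le\beta$. Then $M=O(1)$, and the error is again $O(\sqrt\alpha+\beta)$. This is the regime of the queues in [1, Section V], which are driven by actions $x_k$ chosen to keep $\sum_{i\le k}(z_i-x_i)$ bounded.

*3) Linear programmes.* If $f$ and $g$ are affine and $\mu_k=\lambda_k$, then $M=0$ and the error is at most $4G^2\alpha$. The same holds for rule (2) when $D=C$. Any example with error of order $\sqrt\alpha$ must therefore exploit the slack $M\beta^2$ in (7).

## IV. Exact Multipliers Can Be Worse

The next theorem shows that the square root cannot be removed. It allows the approximate multipliers to be chosen in any way, even with full knowledge of the problem.

**Theorem 2 (Lower Bound).** *Let $0\le\delta\le1/2$ and*
$$
\Phi:=\min\Big\{\sqrt\alpha,\ \frac{\alpha\beta}{(2000\,\delta)^2}\Big\},
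$$
*with $\Phi=\sqrt\alpha$ when $\delta=0$. There is an admissible problem with a finite action set in $\mathbb R^{14}$, a quadratic objective and two linear constraints, together with an initial condition, for which the following holds.*

*Run (3)–(4) with rule (1) or (2), using any multipliers that satisfy $\|\mu_k-\lambda_k\|\le\delta$ for all $k$. Then every convex combination $z$ of the iterates has*
$$
\operatorname{err}(z)\ge\frac{\beta+\Phi}{8000}.
$$
*The same lower bound holds for $\lim_K f(z_K^\diamond)-f^\star$.*

*Proof.* Given in Appendix B. ∎

In the construction the multiplier circles $\lambda^\star$ while the actions go round a polygon, and the optimal actions are never selected. The multiplier on its own favours an action slightly further round the polygon, and selecting that action would damp the oscillation. However, the running average also fluctuates by order $\beta$. We arrange for this fluctuation to encode the next action of the cycle, so that the quadratic objective rewards that action. The reward suffices to sustain an oscillation of amplitude of order $\sqrt\alpha$.

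**Corollary 1 (Sharp Rates).** *With $\mu_k=\lambda_k$ and either descent rule, the worst-case steady-state error is $\Theta(\sqrt\alpha+\beta)$. If constant step sizes are chosen optimally for a horizon $K\ge64$, the worst-case value of $\operatorname{err}(z_K^\diamond)$ is $\Theta(K^{-1/3})$. No other convex combination of $z_1,\dots,z_K$ improves this order.*

*Proof.* The first claim combines Theorems 1 and 2. For the second, $\alpha=\beta=K^{-2/3}$ gives the upper bound.

For the lower bound, let $\epsilon=\min\{1/2,1/(\alpha K)\}$. Take $D=\{0,1\}$, $f(z)=z$, $g(z)=\epsilon-z$, $\bar\lambda=2$ and $z_1=\lambda_1=0$. For $k\le K$ we have $\lambda_k=(k-1)\alpha\epsilon<1$ and $z_k=0$, and $\operatorname{err}(0)=\epsilon$. Together with Theorem 2, the worst-case error is at least $\max\{\sqrt\alpha/8000,\epsilon\}=\Omega(K^{-1/3})$. ∎

The action set in Theorem 2 depends on the step sizes. The exponent $1/2$ is nevertheless attained by a single problem.

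**Corollary 2 (A Fixed Problem).** *There is one admissible problem, with compact $D\subset\mathbb R^{14}$, and a sequence of step sizes $\alpha=\beta\to0$ along which the Frank-Wolfe dual subgradient method, suitably initialised, has steady-state error $\Omega(\sqrt\alpha/\log^2(1/\alpha))$.*

*Proof.* Given in Appendix B. ∎

### A. Example: Accuracy & Backlog

Take $\alpha=\beta$, as in [4]. Suppose a scheduler guarantees $\|\mu_k-\lambda_k\|\le\alpha\sigma_0\le1/2$, which is the approximation condition of [1] in the Euclidean norm. By Theorem 2 its worst-case error is $\Omega(\min\{\sqrt\alpha,\sigma_0^{-2}\})$. To match the $O(\alpha)$ accuracy of max-weight it must have
$$
\sigma_0=\Omega(\alpha^{-1/2}).
$$
In other words, its queue must be allowed to stray from $\lambda_k/\alpha$ by a number of packets that grows as $\alpha\to0$.

A queue associated with a fixed positive multiplier has occupancy of order $1/\alpha$. Guaranteeing error $\epsilon$ therefore takes backlog of order $\epsilon^{-2}$ when $\sigma_0$ is bounded, whereas order $\epsilon^{-1}$ suffices for max-weight.

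## V. Unsynchronised Updates

Now partition the coordinates into blocks, and let $D$ be a product of one action set per block. At step $k$ only the coordinates in $u_k$, a union of blocks, are updated:
$$
y_k\in\arg\min_{x\in D}\nabla_zL(z_k,\mu_k)^TU_{u_k}x,\qquad z_{k+1}=z_k+\beta U_{u_k}(y_k-z_k).\tag{8}
$$
The exact multiplier is still given by (4). We call $\{u_k\}$ *$N$-regular* if every block is updated at least once in any $N$ consecutive steps.

### A. Separation of Time Scales Is Necessary

Theorem 1 does not extend to this setting, even for $N=2$.

**Theorem 3 (Resonance).**

*(i) For $N$-regular updates and $\mu_k=\lambda_k$, the steady-state error of (8) is $O(\min\{1,N(\beta+\alpha/\beta)\})$.*

*(ii) There is an absolute constant $c_0>0$ with the following property. Let $\alpha,\beta\le c_0$ and $\epsilon:=c_0\min\{1,\alpha/\beta\}$. There is an admissible linear programme with six actions in $\mathbb R^3$ and one constraint, and an initial condition, both depending only on $\alpha/\beta$, such that for any deterministic causal rule keeping $|\mu_k-\lambda_k|\le\epsilon$, some $2$-regular sequence gives*
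$$
\liminf_K f(z_K^\diamond)-f^\star\ge\epsilon .
$$

*Proof.* Given in Appendix C. ∎

Synchronised updates are also $N$-regular, so Theorem 2 supplies the lower bound $\Omega(\beta)$. For fixed $N\ge2$ and small steps, the worst-case error with exact multipliers is therefore $\Theta(\beta+\min\{1,\alpha/\beta\})$.

Part (ii) also applies to the unsynchronised max-weight scheme of [1, Section V], whose scaled queue stays within $O(\alpha)$ of $\lambda_k$ on this problem when $\mu_1=\lambda_1$. That scheme is analysed in [1] under the assumption that $\alpha/\beta$ is small. The assumption cannot be dropped, although classical max-weight does not need it.

### B. An Approximate Multiplier That Restores Accuracy

Identity (6) suggests putting the approximation error back, scaled up to allow for the missed updates. Keep (8) and use
$$
\mu_{k+1}=[\mu_k+\alpha\hat g_k]^{[0,\bar\lambda]},\qquad \hat g_k:=g(z_k)+N\,\nabla g(z_k)^TU_{u_k}(y_k-z_k),\tag{9}
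$$
where $\nabla g$ has columns $\nabla g^{(j)}$. For $N=1$ this is the linearised update of [1], and with linear constraints it is then (5). For $N>1$ it is a virtual queue.

**Theorem 4 (Extrapolated Multipliers).** *For any $N$-regular sequence and any $\mu_1\in\Lambda$, update (8)–(9) satisfies*
$$
\operatorname{err}(z_K^\diamond)=O\Big(N^2\alpha+N\beta+\frac1{\alpha K}+\frac N{\beta K}\Big).
$$

*Proof.* Given in Appendix C. ∎

For fixed $N$, the choice $\alpha=\beta=K^{-1/2}$ recovers the $O(K^{-1/2})$ rate of synchronised max-weight.

## VI. Conclusions

The difference between the max-weight queue and the exact multiplier improves worst-case accuracy. For small step sizes, the steady-state errors are as follows.

| Multiplier | Synchronised | Unsynchronised, fixed $N\ge2$ |
|---|---|---|
| Exact, (4) | $\Theta(\beta+\sqrt\alpha)$ | $\Theta(\beta+\min\{1,\alpha/\beta\})$ |
| Queue, (5) or (9) | $O(\alpha+\beta)$, as in [5] | $O(\alpha+\beta)$ |

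The lower bounds concern constant step sizes and worst-case problems and initial conditions. We have not determined whether the intermediate term $\alpha\beta/\delta^2$ in Theorem 2 is sharp.

## Appendix: Proofs

### A. Descent With Exact Multipliers

For $\theta\in(0,1)$ and a bounded sequence $\{a_k\}$, define the future average
$$
\tilde a_k:=\theta\sum_{i\ge0}(1-\theta)^ia_{k+i},
$$
and put $\omega:=\theta/(1-\theta)$. From $\tilde a_k=\theta a_k+(1-\theta)\tilde a_{k+1}$ we obtain
$$
a_k-\tilde a_k=(1-\theta)(a_k-\tilde a_{k+1}),\qquad \tilde a_k-\tilde a_{k+1}=\omega(a_k-\tilde a_k).\tag{10}
$$
If $|a_{k+1}-a_k|\le\gamma$ for all $k$, then summing the series gives
$$
|\tilde a_{k+1}-\tilde a_k|\le\gamma,\qquad|\tilde a_k-a_k|\le\gamma/\omega,\qquad|\tilde a_{k+1}-a_k|\le\gamma/\theta.\tag{11}
$$

The following lemma deals with clipping. Its bound is quadratic in $\gamma$ per step, however often the multiplier is clipped.

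**Lemma 2 (Clipping).** *Let $\{r_k\}$ be a bounded real sequence with $|r_{k+1}-r_k|\le\gamma$, and let $\lambda_1\in[0,\bar\lambda]$. For $k\ge2$ put $\lambda_k=[\lambda_{k-1}+\alpha r_k]^{[0,\bar\lambda]}$ and $v_k=(\lambda_k-\lambda_{k-1})/\alpha$. Then*
$$
\sum_{k=2}^{K+1}v_k(\tilde r_k-\tilde r_{k+1})\le\frac{2\gamma^2K}{\theta}+\frac{\gamma\bar\lambda}{\alpha}.
$$

*Proof.* Write $v_k=\chi_kr_k$ with $\chi_k\in[0,1]$, taking $\chi_k=1$ if $r_k=0$. Let $d=\gamma/\theta$, $\psi(s)=\frac12([|s|-d]^+)^2$ and $\psi_k=\psi(\tilde r_k)$.

The function $\psi$ is convex and $|\psi'(s)-s|\le d$. By (11), $|\psi'(\tilde r_{k+1})-r_k|\le2d$. Hence
$$
v_k(\tilde r_k-\tilde r_{k+1})\le\chi_k\psi'(\tilde r_{k+1})(\tilde r_k-\tilde r_{k+1})+2d\gamma\le\chi_k(\psi_k-\psi_{k+1})+2d\gamma.\tag{12}
$$

Suppose $\psi_k>0$. Then $|\tilde r_k|>d$, so by (11) both $r_{k-1}$ and $r_k$ are non-zero and have the sign of $\tilde r_k$. For $k\ge3$ this implies $\chi_k\le\chi_{k-1}$. Indeed, if $\chi_{k-1}<1$, then $\lambda_{k-1}$ is at the endpoint towards which $r_k$ pushes, and so $\chi_k=0$.

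Let $k_0$ be the first index in $\{2,\dots,K+1\}$ with $\psi_{k_0}=0$, or $K+2$ if there is none. The sequence $\lambda_1,\dots,\lambda_{k_0-1}$ is monotone, so the terms with $k<k_0$ contribute at most $\gamma\sum_{k<k_0}|v_k|\le\gamma\bar\lambda/\alpha$. For the remaining terms, if any, use (12) together with
$$
\sum_{k=k_0}^{K+1}\chi_k(\psi_k-\psi_{k+1})=\sum_{k=k_0+1}^{K+1}(\chi_k-\chi_{k-1})\psi_k-\chi_{K+1}\psi_{K+2}\le0.\qquad∎
$$

#### Proof of Theorem 1

Write $f_k=f(z_k)$, $r_k=g(z_k)$, $L_k=L(z_k,\lambda_k)$ and $v_k=(\lambda_k-\lambda_{k-1})/\alpha$. Define
$$
\Sigma:=\sum_{k=2}^{K+1}v_k^Tr_k,\qquad\Xi:=\sum_{k=2}^{K+1}v_k^T(r_k-\tilde r_k).
$$

*Step 1: comparison with an optimum.* For $\nu\in\Lambda$ and $k\ge2$, the projection inequality for (4) gives
$$
\alpha r_k^T(\nu-\lambda_k)\le(\lambda_k-\lambda_{k-1})^T(\nu-\lambda_k)\le\tfrac12\|\nu-\lambda_{k-1}\|^2-\tfrac12\|\nu-\lambda_k\|^2.
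$$
Summing and using convexity of $L(\cdot,\nu)$,
$$
K\operatorname{err}(z_K^\diamond)\le\sum_{k=1}^K(L_k-f^\star)+O(1/\alpha).\tag{13}
$$
Take $y$ in (7) to be an optimal point. Since $L(y,\lambda_k)\le f^\star$ and $L_{k+1}=L(z_{k+1},\lambda_k)+\alpha v_{k+1}^Tr_{k+1}$, convexity yields
$$
\beta(L_k-f^\star)\le L_k-L_{k+1}+\alpha v_{k+1}^Tr_{k+1}+M\beta^2.
$$
Therefore
$$
K\operatorname{err}(z_K^\diamond)\le\frac\alpha\beta\Sigma+M\beta K+O(1/\alpha+1/\beta).\tag{14}
$$

*Step 2: comparison with future actions.* Put
$$
H_k=\tilde f_k+\lambda_k^T\tilde r_k,\qquad H_k'=\tilde f_{k+1}+\lambda_k^T\tilde r_{k+1},\qquad E_k=L_k-H_k.
$$
We have $H_k=O(1)$, and $E_k=O(\beta/\omega)$ by (11). By (10),
$$
E_k=(1-\theta)(L_k-H_k'),\qquad\omega E_k=H_k-H_k'.\tag{15}
$$

Averaging (3) gives $\tilde z_{k+1}=(1-\beta)\tilde z_k+\beta\tilde y_k$. With $\varrho=(1-\beta)(1-\theta)$, it follows from (10) that
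$$
(1-\beta)z_k+\beta\tilde y_k=\varrho z_k+(1-\varrho)\tilde z_{k+1}.
$$
Apply (7) with $y=\tilde y_k\in C$. Jensen's inequality gives $L(\tilde z_{k+1},\lambda_k)\le H_k'$, so
$$
L(z_{k+1},\lambda_k)-H_k'\le\varrho(L_k-H_k')+M\beta^2=(1-\beta)E_k+M\beta^2.
$$
The left-hand side equals $E_{k+1}-\alpha v_{k+1}^T(r_{k+1}-\tilde r_{k+1})$. Summing over $k$,
$$
\beta\sum_{k=1}^KE_k\le M\beta^2K+\alpha\Xi+O(\beta/\omega).\tag{16}
$$
Also $H_k'=H_{k+1}-\alpha v_{k+1}^T\tilde r_{k+1}$, so the second identity in (15) sums to
$$
\omega\sum_{k=1}^KE_k=\alpha(\Sigma-\Xi)+O(1).\tag{17}
$$
Eliminating $\sum_kE_k$ between (16) and (17),
$$
\frac\alpha\beta\Sigma\le M\omega K+\frac{\alpha}{\beta^2}\Big(1+\frac\beta\omega\Big)\omega\Xi+O(1/\beta).\tag{18}
$$

*Step 3: choice of $\omega$.* By (10), $\omega\Xi=\sum_kv_k^T(\tilde r_k-\tilde r_{k+1})$. Apply Lemma 2 to coordinate $j$ with $\gamma=\beta G_j$, and sum over $j$. Since $1/\theta=1+1/\omega$,
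$$
\omega\Xi\le2\beta^2G^2(1+1/\omega)K+O(\beta/\alpha).
$$
For every $\omega\ge\beta$, (14) and (18) now give
$$
\operatorname{err}(z_K^\diamond)\le M(\beta+\omega)+4\alpha G^2(1+1/\omega)+O\Big(\frac1{\alpha K}+\frac1{\beta K}\Big),
$$
with a constant independent of $\omega$ and $M$. Choose $\omega=\beta+2G\sqrt{\alpha/M}$ if $M>0$, and let $\omega\to\infty$ if $M=0$. ∎

### B. Lower Bounds

The next lemma keeps the dimension fixed as the cycle becomes longer.

**Lemma 3 (Encoding).** *There are unit vectors $w(t)\in\mathbb R^5$, $t\in[0,1)$, with non-negative elements, such that*
$$
1-w(t)^Tw(t')\ge|t-t'|/72.
$$

*Proof.* Take the standard base-16 expansion of $t$, and let $b_i(t)\in\{0,1\}^4$ be the binary form of digit $i$. Put $w_0(t)=\sum_{i\ge1}4^{-i}b_i(t)\in[0,1/3]^4$ and $w=(w_0,\sqrt{1-\|w_0\|^2})$.

If $t$ and $t'$ first differ at digit $i$, then $|t-t'|\le16^{1-i}$. Some coordinate of $w_0(t)-w_0(t')$ has absolute value at least $4^{-i}-\sum_{l>i}4^{-l}=\frac23\,4^{-i}$. Hence
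$$
1-w(t)^Tw(t')=\tfrac12\|w(t)-w(t')\|^2\ge\tfrac29\,16^{-i}\ge|t-t'|/72.\qquad∎
$$

#### Proof of Theorem 2

Suppose first that $\Phi\ge\beta$. We identify $\mathbb R^2$ with $\mathbb C$, so that $p^Tp'=\operatorname{Re}(\bar pp')$.

*Step 1: parameters.* Let $q$ be any integer with $1\le q\le\sqrt{\Phi/\beta}$. Then $\beta q\le1/4$, so there is an even integer $J\ge4$ with $1/(\beta q)\le J\le2/(\beta q)$. Put $\phi=2\pi/J$, $\zeta=e^{\mathrm i\phi}$ and
$$
R=(2-\beta)(1-\cos\phi),\qquad T=\frac{\beta}{2-\beta}\cot\frac\phi2,\qquad W=\frac{\beta q^2}{1000},\qquad\Delta=\frac{\beta+W}2.
$$
From $2/J\le\sin(\pi/J)\le\pi/J$ and $J/4\le\cot(\pi/J)\le J/\pi$,
$$
\frac{12}{J^2}\le R\le\frac{40}{J^2},\qquad\frac1{8q}\le T\le\frac1{2q}.\tag{19}
$$
Define $a>0$ by $a^2=WR(1+T^2)/(\alpha\beta)$. By (19), $a^2\le\beta^2q^4/(20\alpha)$. The condition $\beta q^2\le\Phi$ means that $\beta q^2\le\sqrt\alpha$ and $\delta\le\sqrt\alpha/(2000q)$. Thus
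$$
a\le\frac{\beta q^2}{4\sqrt\alpha}\le\frac14,\qquad a\delta\le\frac{\beta q}{8000}\le WT.\tag{20}
$$

*Step 2: the problem.* For $k\in\mathbb Z$, let $t_k$ be the fractional part of $kq/J$. In $\mathbb R^5\times\mathbb R^5\times\mathbb R$ define
$$
c_k=\begin{cases}(w(t_k),0,0),&k\text{ even},\\(0,w(t_k),0),&k\text{ odd},\end{cases}\qquad\eta_k=c_{k+1}-(1-\beta)c_k.
$$
These sequences have period $J$, and $\|\eta_k\|^2=1+(1-\beta)^2$. Let $\eta_\ast$ be a vector of the same length along the last axis.

For $z=(p,\xi,h)\in\mathbb R^2\times\mathbb R^{11}\times\mathbb R$, take
$$
f(z)=\tfrac12\|\xi\|^2+h-\mathbf 1^Tp,\qquad g(z)=p,\qquad\bar\lambda=2.
$$
The action set consists of

- the *cycle actions* $x_k=(a\zeta^k,\eta_k,\Delta)$, which have period $J$;
- the two actions $(0,\pm\eta_\ast,0)$;
- the Slater point $(-\mathbf 1,\eta_\ast,2)$.

The origin lies in $C$ and is feasible, and $L(z,\mathbf 1)=\frac12\|\xi\|^2+h\ge0$ on $C$. Hence $f^\star=0$ and $\mathbf 1$ is a dual optimum. Every action has norm less than $3$, and the problem is admissible.

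*Step 3: the orbit.* Define
$$
z_k=\Big(\frac{\beta a\zeta^k}{\zeta-1+\beta},\ \beta c_k,\ \Delta\Big),\qquad\lambda_k=\mathbf 1+\ell\zeta^k,\qquad\ell=\frac{\alpha\beta a\zeta}{(\zeta-1)(\zeta-1+\beta)}.
$$
Substitution shows that $z_{k+1}=(1-\beta)z_k+\beta x_k$ and $\lambda_{k+1}=\lambda_k+\alpha g(z_{k+1})$ for all $k\in\mathbb Z$. Iterating backwards gives $z_1=\beta\sum_{i\ge0}(1-\beta)^ix_{-i}\in C$.

Since $(\zeta-1)(\zeta-1+\beta)/\zeta=-R(1-\mathrm iT)$, we have
$$
a\ell=-W(1+\mathrm iT),\qquad|\ell|^2=\frac{\alpha\beta W}{R}\le\frac\alpha{3000}.\tag{21}
$$
In particular, no clipping occurs. Start the method at $(z_1,\lambda_1)$. By induction it follows this orbit, provided that in state $(z_k,\lambda_k)$ it must select $x_k$.

*Step 4: the selected action.* The middle components of all actions have equal length. Both descent rules therefore minimise, over $x=(p,\eta,h)\in D$, the score
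$$
S(x)=\kappa\,c_k^T\eta+h+(\mu_k-\mathbf 1)^Tp,
$$
with $\kappa=\beta$ for (1) and $\kappa=\beta(1-\beta)$ for (2). In both cases $\kappa(1-\beta)>\beta/2$.

We have $c_k^T\eta_k=-(1-\beta)$, and by (21),
$$
(\lambda_k-\mathbf 1)^Ta\zeta^{k+j}=-W(\cos j\phi+T\sin j\phi).\tag{22}
$$
As $a\delta\le WT\le W/2$, it follows that
$$
S(x_k)<-\beta/2+\Delta-W+a\delta=-W/2+a\delta\le0.\tag{23}
$$
The actions $(0,\pm\eta_\ast,0)$ have score zero. The Slater point has score at least $2-\sqrt2(\delta+|\ell|)>0$. It remains to exclude $x_{k+j}$ for $1\le|j|\le J/2$.

For even $j$ we have $c_k^T\eta_{k+j}=-(1-\beta)w(t_k)^Tw(t_{k+j})$. For odd $j$ we have $c_k^T\eta_{k+j}=c_k^Tc_{k+j+1}\ge0$. Using Lemma 3 in the first case, both cases give
$$
\kappa\,c_k^T(\eta_{k+j}-\eta_k)\ge\beta|t_{k+j}-t_k|/144.
$$
Let $s=|\sin(j\phi/2)|$, so that $2|j|/J\le s\le\pi|j|/J$. Expression (22) exceeds its value at $j=0$ by at least $2Ws(s-T)$. Replacing $\lambda_k$ by $\mu_k$ changes this difference by at most $2a\delta s\le2WTs$. Consequently
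$$
S(x_{k+j})-S(x_k)\ge\frac\beta{144}|t_{k+j}-t_k|+2Ws(s-2T).\tag{24}
$$
If $s>2T$, this is positive. Otherwise $|j|/J\le T\le1/(2q)$, and so $|t_{k+j}-t_k|\ge|j|q/J$. The right-hand side of (24) is then at least
$$
\frac{|j|}J\Big(\frac{\beta q}{144}-4\pi WT\Big)\ge\frac{|j|\beta q}J\Big(\frac1{144}-\frac{2\pi}{1000}\Big)>0.
$$
Thus $x_k$ is the unique minimiser.

*Step 5: the error.* Every convex combination $z$ of the iterates has $h=\Delta$, so $\operatorname{err}(z)\ge L(z,\mathbf 1)\ge\Delta$. The component $p$ averages to zero over a period, so also $\lim_Kf(z_K^\diamond)\ge\Delta$. Taking $q=\lfloor\sqrt{\Phi/\beta}\rfloor$ gives $\beta q^2\ge\Phi/4$ and $\Delta\ge\beta/2+\Phi/8000$.

Finally, suppose $\Phi<\beta$. Use the same construction with $q=1$, $a=W=\ell=0$ and $\Delta=\beta/2$. Inequality (23) still holds, and (24) is positive because $t_{k+j}\ne t_k$. The error is at least $\beta/2\ge(\beta+\Phi)/4$. ∎

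#### Proof of Corollary 2

Apply the construction above at scales $i=1,2,\dots$, with $\delta=0$, $\alpha=\beta=\alpha_i$ and
$$
q_i=\lfloor\alpha_i^{-1/4}/\log(1/\alpha_i)\rfloor.
$$
As $\alpha_i\to0$ we have $q_i\to\infty$ and $\Delta_i\to0$, and $a_i\to0$ by (20). We can therefore let $\alpha_i$ decrease fast enough that
$$
W_i\ge10\alpha_i,\qquad a_{i+1}\le a_i/4,\qquad\Delta_{i+1}\le\Delta_i,\qquad2\alpha_{i+1}+\sqrt{\alpha_{i+1}}<\Delta_i.
$$
Let $D$ be the closure of the set containing the origin, the point $(-\mathbf 1,0,2)$ and the cycle actions of all scales. Keep $f$, $g$ and $\bar\lambda$. The problem is admissible, with $f^\star=0$ and dual optimum $\mathbf 1$.

Start on the orbit of scale $i$. The intended action beats the other actions of that scale, and by (23) its score is less than $-W_i/2$. The remaining actions have larger scores:

- An action of an earlier scale has score at least $\Delta_{i-1}-2\alpha_i-\sqrt{\alpha_i}>0$.
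- An action of a later scale, or a limit of such actions, has score at least $-2\alpha_i-|\ell_i|a_i/4$. By (21) this is at least $-(1/5+\sqrt5/8)W_i>-W_i/2$.
- The origin and the Slater point have non-negative scores.

The method therefore stays on the orbit, and its error is at least $\Delta_i=\Omega(\sqrt{\alpha_i}/\log^2(1/\alpha_i))$. ∎

### C. Unsynchronised Updates

For $\nu\in\Lambda$ define
$$
\hat L_k(\nu):=L(z_k,\nu)+N\,\nabla_zL(z_k,\nu)^TU_{u_k}(y_k-z_k).
$$
By smoothness and (8),
$$
\hat L_k(\nu)=L(z_k,\nu)+\frac N\beta\big(L(z_{k+1},\nu)-L(z_k,\nu)\big)+O(N\beta).\tag{25}
$$

**Lemma 4 (Block Descent).** *Consider (8) with $N$-regular updates. If $\mu_k\in\Lambda$ and $\|\mu_{k+1}-\mu_k\|\le\sigma$ for all $k$, then*
$$
\sum_{k=1}^K(\hat L_k(\mu_k)-f^\star)\le O\big(N(\beta+\sigma)K+N\big).
$$

*Proof.* Put $s_k=\nabla_zL(z_k,\mu_k)$. For each block $u$ let $\Gamma_k^u=\max_{x\in C}s_k^TU_u(z_k-x)\ge0$. The product structure and convexity give
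$$
\hat L_k(\mu_k)=L(z_k,\mu_k)-N\sum_{u\subseteq u_k}\Gamma_k^u,\qquad L(z_k,\mu_k)-f^\star\le\sum_u\Gamma_k^u.
$$
Since $\sum_u\operatorname{diam}(U_uC)^2=\operatorname{diam}(C)^2$, the Cauchy-Schwarz inequality gives
$$
\sum_u|\Gamma_{k+1}^u-\Gamma_k^u|\le\|s_{k+1}-s_k\|\operatorname{diam}C+\|s_k\|\,\|z_{k+1}-z_k\|=O(\beta+\sigma).
$$
In a window $I$ of $N$ consecutive steps, each block $u$ is updated at some step $k(u)$. Hence
$$
\sum_{k\in I}(\hat L_k(\mu_k)-f^\star)\le\sum_u\sum_{k\in I}(\Gamma_k^u-\Gamma_{k(u)}^u)\le O(N^2(\beta+\sigma)).
$$
Sum over disjoint windows. Fewer than $N$ steps remain, and each contributes at most $L(z_k,\mu_k)-f^\star=O(1)$. ∎

#### Proof of Theorem 3

*(i)* We have $L(z_{k+1},\lambda_k)=L_{k+1}+O(\alpha)$, where $L_k=L(z_k,\lambda_k)$. Sum (25) with $\nu=\lambda_k$, and apply Lemma 4 with $\sigma=O(\alpha)$. This gives
$$
\sum_{k=1}^K(L_k-f^\star)\le O\big(N(\beta+\alpha/\beta)K+N/\beta\big).
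$$
Inequality (13) uses only (4), so it applies here too. The claim follows, since also $\operatorname{err}=O(1)$ on $C$.

*(ii)* In this part implied constants are absolute, and $\varepsilon>0$ is a sufficiently small absolute constant. Let $\alpha,\beta\le\varepsilon^2$, and put
$$
\rho=\alpha/\beta,\qquad V=\varepsilon^2\min\{1,1/\rho\},\qquad\Delta=\varepsilon\rho V=\varepsilon^3\min\{1,\rho\}.
$$
For $z=(p,h,\xi)\in\mathbb R^3$, take $f(z)=h-p$, $g(z)=p$, $\bar\lambda=2$ and
$$
D=\{(1,0),(-1,0),(0,-\Delta)\}\times\{0,1\}.
$$
Then $f^\star=-\Delta$ and $\lambda^\star=1$. The blocks are $(p,h)$ and $\xi$, and the second block is updated at every step. Start from $z_1=0$ and $\lambda_1=1+\rho V$.

Rescale by setting $X_k=(\lambda_k-1)/(\rho V)$, $Y_k=p_k/\sqrt V$ and $\tau=\beta/\sqrt V$. Note that $\tau=\max\{\beta,\sqrt{\alpha\beta}\}/\varepsilon\le\varepsilon$. Let $\iota_k\in\{0,1\}$ indicate an update of the first block. In the absence of clipping,
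$$
Y_{k+1}=Y_k+\tau\iota_k\big(y_k^{(1)}-\sqrt V\,Y_k\big),\qquad X_{k+1}=X_k+\tau Y_{k+1}.\tag{26}
$$
If $|\mu_k-\lambda_k|\le\Delta$ and $|X_k|>2\varepsilon$, then an update of the first block must select $(-\operatorname{sign}X_k,0)$.

We construct the update sequence one *swing* at a time. A swing starts with $|X|=H\in[1/2,5]$ and $|Y|\le2\tau$, as is the case at $k=1$. By symmetry take $X=H$. Update the first block at rate $s$ until $X<-2\varepsilon$, and then at rate $s'$ until $Y\ge0$, where
$$
(s,s')=\begin{cases}(1,\tfrac12),&H\le2,\\(\tfrac12,1),&H>2.\end{cases}
$$
Rate $1$ means every step. Rate $\frac12$ means alternate steps, beginning with an update. The resulting sequence is $2$-regular.

Let $t$ be $\tau$ times the number of steps since the swing began. Since $|p_k|\le1$, we have $|Y_{k+1}-Y_k|\le2\tau$. For $t\le10$, therefore, $X$ and $Y$ are $O(1)$. On this interval $\lambda=1+O(\varepsilon^2)$ is not clipped, and $\sqrt V\,Y=O(\varepsilon)$. Summing (26) describes the three parts of the swing.

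1. Until $X\le2\varepsilon$, we have $Y=-st+O(\varepsilon)$ and $X=H-st^2/2+O(\varepsilon)$. This part takes time $\sqrt{2H/s}+O(\varepsilon)$ and ends with $Y=-\sqrt{2Hs}+O(\varepsilon)$.
2. Since $\sqrt{2Hs}\ge1$ and $Y$ changes at rate at most $2$, the strip $|X|\le2\varepsilon$ is crossed in time $O(\varepsilon)$, whichever actions are selected. Meanwhile $Y$ changes by $O(\varepsilon)$.
3. Thereafter $X$ stays below $-2\varepsilon$ while $Y<0$. After further time $t'$ we have $Y=-\sqrt{2Hs}+s't'+O(\varepsilon)$. The swing ends at $t'=\sqrt{2Hs}/s'+O(\varepsilon)$, with $0\le Y\le2\tau$ and $X=-Hs/s'+O(\varepsilon)$.

In both cases $Hs/s'\in[1,4]$. For small $\varepsilon$, the swing therefore lasts between $2$ and $8$ time units and ends in a valid starting state for the next swing. The process continues for ever, and the long-run fraction of steps with $|X_k|\le2\varepsilon$ is $O(\varepsilon)$. As the multiplier rule is deterministic and causal, this defines a fixed update sequence.

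The action $(0,-\Delta)$ can be applied only at those steps. By $2$-regularity, each application contributes at least $-2\Delta\beta\sum_{i\ge0}(1-\beta)^i=-2\Delta$ to $\sum_kh_k$. Hence $\liminf_Kh_K^\diamond\ge-O(\varepsilon)\Delta\ge-\Delta/2$. Also $p_K^\diamond\to0$, because $\lambda_k$ is bounded and never clipped. Thus
$$
\liminf_Kf(z_K^\diamond)-f^\star\ge\Delta/2,
$$
and $c_0=\varepsilon^3/2$ has the stated property. ∎

#### Proof of Theorem 4

Fix $\nu\in\Lambda$. We have $\hat L_k(\nu)-\hat L_k(\mu_k)=(\nu-\mu_k)^T\hat g_k$ and $\|\hat g_k\|=O(N)$. Projection is non-expansive, so
$$
2\alpha(\nu-\mu_k)^T\hat g_k\le\|\mu_k-\nu\|^2-\|\mu_{k+1}-\nu\|^2+\alpha^2\|\hat g_k\|^2.
$$
Sum this inequality and apply Lemma 4 with $\sigma=O(N\alpha)$ to obtain
$$
\sum_{k=1}^K(\hat L_k(\nu)-f^\star)\le O\big((N^2\alpha+N\beta)K+N+1/\alpha\big).
$$
For fixed $\nu$ the differences in (25) telescope, so
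$$
\sum_{k=1}^KL(z_k,\nu)\le\sum_{k=1}^K\hat L_k(\nu)+O(N\beta K+N/\beta).
$$
Combine these bounds, divide by $K$, use convexity of $L(\cdot,\nu)$, and maximise over $\nu\in\Lambda$. ∎
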